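# Triangle Counting in $O(1)$ MPC Rounds and $\tilde O(m\alpha^{\varepsilon})$ Total Space, with Linear Memory per Machine and Arboricity up to a Small Power of $n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Seshadhri count the triangles of a graph with $n$ vertices, $m$ edges and arboricity $\alpha$ in $O(1)$ massively parallel rounds and $O(m\alpha)$ total space. They ask what can be done when $\alpha$ is more than polylogarithmic. With $O(n)$ space per machine, known methods use $\tilde O(m\sqrt\alpha)$ total space, and this is essentially optimal for constant-round algorithms that gather each triangle on some machine.

We show that the exponent of $\alpha$ can be made arbitrarily small. For every $\varepsilon>0$ there is a $\gamma>0$ such that, if $\alpha\le n^\gamma$, triangles can be counted exactly and deterministically in $O(1/\varepsilon)$ rounds, $O(n)$ space per machine and $\tilde O(m\alpha^\varepsilon)$ total space. With randomization, the number of rounds is an absolute constant, and the total space is $\tilde O(m)$ for all $\alpha\le(\log n)^{(\log\log n)^{0.49}}$. The algorithm computes on coded adjacency lists and does not enumerate the triangles.

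## 1 Introduction

We study how much communication it takes to count the triangles of a simple undirected graph that is spread over many machines. Triangle counting is a basic operation in network analysis, and the triangle is the smallest cyclic join query. Most algorithms for it intersect the adjacency lists of the two endpoints of every edge. When those lists sit on different machines, moving them is the dominant cost.

The Massively Parallel Computation (MPC) model [KSV10, GSZ11] measures this cost. Machines with $S$ words of memory exchange messages in synchronous rounds. If the number of rounds is constant, the total space of the machines also bounds the total communication. The goal is a constant number of rounds with total space close to the number of edges $m$.

For graphs of arboricity $\alpha$, Biswas et al. [BELMR20] achieved $O(m\alpha)$ total space in $O(\log\log n)$ rounds, with $S=n^\delta$ for any constant $\delta>0$. Liu and Seshadhri [LS24] reduced the number of rounds to $O(1)$. Their main open question is whether the sparsity assumption can be dropped, even if approximation and near-linear memory per machine are allowed. They single out graphs that are not dense but have $\alpha=\omega(\operatorname{polylog} n)$.

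Larger machines are known to help somewhat. The partitioning, or HyperCube, method [AU10, SV11, KBS16] uses $\tilde O(m^{3/2}/\sqrt S)$ total space, which is $\tilde O(m\sqrt\alpha)$ for $S=n$. To our knowledge this is the best previous bound when $\alpha$ is at most a small power of $n$. An argument of Hu and Yi [HY19] shows that it cannot be improved by copying and routing edges (see Section 3.4). Fast matrix multiplication helps on dense graphs [CKKLPS19]. The recent algorithms for selected entries of a thin matrix product [AV26, ANV26] have nearly quadratic preprocessing cost, far above $m\alpha$ in our range. The sparse multiplication algorithm of [GSV26] communicates $O(nd^{3/2})$ words for maximum degree $d$, and needs the sparsity pattern in advance.

In this paper we remove almost all of the dependence on $\alpha$, provided $\alpha$ is at most a small power of $n$. All of the following bounds are for exact counting (Corollary 3.4).

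- With $S=n$ and $\alpha\le n^{\gamma}$ for a suitable $\gamma=\gamma(\varepsilon)>0$, total space $\tilde O(m\alpha^\varepsilon)$ suffices. The algorithm is deterministic and takes $O(1/\varepsilon)$ rounds.
- With $S=n$ and $\alpha=n^{o(1)}$, a randomized $O(1)$-round algorithm uses $\tilde O(m\alpha^{o(1)})$ total space. It uses $\tilde O(m)$ total space for a superpolylogarithmic range of $\alpha$.
- With sublinear memory $S=n^{1-\gamma}$ and $\alpha\le n^\gamma$, for small constant $\gamma$, a randomized $O(1)$-round algorithm lowers the total space from $mn^{\gamma}$ to $mn^{O(\gamma^{3/2}\sqrt{\log(1/\gamma)})}$.

These results address the low-arboricity end of the question of [LS24]. They do not cover larger arboricity, or memory $n^\delta$ for small $\delta$. The saving is in communication and space: local computation is polynomial, and the constants are far from practical.

The main tool is a way to intersect many pairs of $\Delta$-element sets with only $\Delta^{\varepsilon}$ words of communication per pair, when the machines are large enough. It draws on several earlier ideas:

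- Merging products at the price of easier correction terms goes back to Winograd [Win68] and Pan [Pan78]. Repeated folding of an inner product appears in [BCCGP16].
- The division into a few products private to a query and many products handled collectively is inspired by [AV26].
- We decode polynomial codes along lines [BF90], and we evaluate low-degree maps on coded data as in [YLRKSA19].

## 2 Preliminaries

**Definition 2.1 (Arboricity).** A graph has *arboricity at most $\alpha$* if its edge set is a union of $\alpha$ forests. In particular $m\le\alpha n$.

**Definition 2.2 (MPC Model).** The input is distributed arbitrarily over machines that each hold $O(S)$ words of $O(\log n)$ bits. In a round, each machine computes on its own data and then sends and receives $O(S)$ words. The *total space* is $S$ times the number of machines.

We assume that the graph has no isolated vertices, so $n\le 2m$, and that the bound $\alpha$ is given. Logarithms are to base 2, and $\tilde O$ hides powers of $\log n$. "With high probability" means with probability $1-n^{-C}$ for any desired constant $C$. For a prime $q$ we identify $\mathbb F_q$ with $\{0,\dots,q-1\}$.

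## 3 $O(1)$ Round Exact Triangle Counting with Small Total Space

We reduce triangle counting to intersections of small sets. As in [LS24], the starting point is an inequality of Chiba and Nishizeki.

**Lemma 3.1 ([CN85]).** *If $G=(V,E)$ has arboricity at most $\alpha$, then $\sum_{uv\in E}\min(\deg u,\deg v)\le 2m\alpha$.*

We use the following primitives. On data of size $S^{O(1)}$, each is deterministic, takes $O(1)$ rounds, and uses total space linear in its input and output. The first three are standard [Goo99, GSZ11, BELMR20, HY19].

1. **Sort** a list of tuples.
2. **Aggregate**: compute prefix sums, or sums and minima by key. This also packs objects of size $O(S)$ onto machines.
3. **Duplicate**: make a prescribed number of copies of each tuple.
4. **Lookup**: we are given *tables* of $O(S)$ words each, and *requests* of $O(1)$ words that each name a table. Each request receives an $O(1)$-word answer computed from the request and its table.

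To implement Lookup, sort the requests by table. For a table with $x$ requests, make $\lceil x/S\rceil$ bundles, each holding a copy of the table and at most $S$ requests. Then pack the bundles onto machines. The extra copies of that table have total size $O(x)$.

An *$(N,\Delta)$-batch* consists of sets $A_u\subseteq[N]$ of size at most $\Delta$ and a list of queries $(u,v)$. The number of sets, their total size and the number of queries must sum to at most $N$. Call integers $(N,S,\Delta,s)$ *$c$-admissible* if

$$s\ge c,\qquad \log\Delta\ge s^3\log^2 s,\qquad N/\Delta\le S\le N,\qquad \Delta^{c\,s^2\log s}\le S .$$

These conditions imply $S\ge\sqrt N$, so the primitives apply to data of size $N^{O(1)}$.

**Theorem 3.2 (Batched Intersections).** *There is an absolute constant $c$ such that the following holds for all $c$-admissible $(N,S,\Delta,s)$. Given an $(N,\Delta)$-batch, the values $|A_u\cap A_v|$ for all queries can be computed with $O(S)$ space per machine*

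1. *with high probability (in $N$), in $O(1)$ rounds and $O(N\Delta^{c/s}\log N)$ total space;*
2. *deterministically, in $O(s)$ rounds and $O(N\Delta^{c/s})$ total space, if also $\Delta\ge(2\log N)^s$.*

*The hidden constants do not depend on $s$.*

We prove this in Sections 3.1–3.3 and Appendix A. First we use it to count triangles. Broadcasting the edges between heavy vertices, as below, is a device from [BKS16].

> **Algorithm 1: Exact Triangle Counting**
>
> **Input:** a graph $G$ and parameters $S,\Delta,s$.
>
> 1. Compute all degrees. A vertex is *heavy* if its degree exceeds $\Delta$, and *light* otherwise. Order the vertices with the light ones first.
> 2. For each light $u$, let $A_u$ be the set of neighbors of $u$ that come after $u$.
> 3. Gather the set $H$ of edges between heavy vertices on one machine. Let $T_1$ be the number of triangles in $H$.
> 4. Pack the sets $A_u$ onto $O(m/S)$ machines and send $H$ to each. Let $T_2$ be the sum over light $u$ of the number of edges of $H$ inside $A_u$.
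> 5. Using Theorem 3.2, compute $T_3=\sum|A_u\cap A_v|$, summed over the edges $uv$ with both endpoints light.
> 6. Return $T_1+T_2+T_3$.

**Theorem 3.3.** *Let $c$ be the constant of Theorem 3.2. Suppose that $G$ has arboricity at most $\alpha$, that $S\le m$ and $\Delta\ge4\alpha m/S$, and that $(4m,S,\Delta,s)$ is $c$-admissible. Then, with high probability, Algorithm 1 returns the number of triangles in $O(1)$ rounds, $O(S)$ space per machine and $O(m\Delta^{c/s}\log n)$ total space. If also $\Delta\ge(2\log 4m)^s$, it can be run deterministically in $O(s)$ rounds within the same space.*

*Proof.* Consider a triangle $u<v<w$. If $u$ is heavy, it is counted once, in $T_1$. If $u$ is light and $v$ is heavy, then $vw\in H$ and it is counted once, in $T_2$. Otherwise it is counted once, in $T_3$, by the edge $uv$. Nothing else is counted.

Lemma 3.1 gives $|H|\le2m\alpha/\Delta\le S$, and each $A_u$ has size at most $\Delta\le S$. So Steps 1–4 take $O(1)$ rounds and $O(m)$ total space. Step 5 has at most $2m$ sets, of total size at most $m$, and at most $m$ queries. It is therefore a $(4m,\Delta)$-batch. ∎

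**Corollary 3.4.** *The triangles of a graph of arboricity at most $\alpha$ can be counted exactly, with high probability, in an absolute constant number of rounds, within the following bounds.*

- *(a) For each fixed $\varepsilon\in(0,1/2)$ there is a $\gamma=\Omega(\varepsilon^2/\log(1/\varepsilon))$ such that, for $\alpha\le n^\gamma$ and $S=n$, the total space is $\tilde O(m\alpha^\varepsilon)$. This bound also holds deterministically in $O(1/\varepsilon)$ rounds.*
- *(b) For $\omega(1)\le\alpha\le n^{o(1)}$ and $S=n$, the total space is $\tilde O(m\alpha^{o(1)})$.*
- *(c) For $4\le\alpha\le2^{\sqrt{\log n}}$ and $S=n$, the total space is $m\log n\cdot2^{O((\log\alpha\log\log\alpha)^{2/3})}$. This is $\tilde O(m)$ when $\alpha\le(\log n)^{(\log\log n)^{0.49}}$.*
- *(d) For each sufficiently small constant $\gamma>0$, for $\alpha\le n^\gamma$ and $S=n^{1-\gamma}$, the total space is $m\,n^{O(\gamma^{3/2}\sqrt{\log(1/\gamma)})}$.*

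*Proof.* We may assume that $n$ is large and $m\ge S$, since otherwise one machine suffices. For $S=n$, every $\Delta\ge4\alpha^2$ satisfies $\Delta\ge4\alpha m/S$. We apply Theorem 3.3, rounding parameters to integers.

(a) Take $s=\lceil2c/\varepsilon\rceil$, $\gamma=1/(3cs^2\log s)$ and $\Delta=\max\{4\alpha^2,\ 2^{s^3\log^2s},\ (2\log4m)^s\}$. For large $n$ we have $\Delta\le n^{3\gamma}$, so the parameters are admissible. Also $\Delta^{c/s}=O_\varepsilon(\alpha^\varepsilon+\log^cn)$.

(b) Take $\Delta=4\alpha^2$, and let $s$ tend to infinity slowly enough that the parameters stay admissible.

(c) We may assume that $\alpha$ exceeds a large constant. Take $\Delta=4\alpha^2$ and $s=\lfloor(\log\Delta)^{1/3}/(\log\log\Delta)^{2/3}\rfloor$. Then $s^3\log^2s\le\log\Delta$ and $s^2\log s\log\Delta=O(\log^{5/6}n)$.

(d) Take $\Delta=4n^{3\gamma}$, and let $s$ be the largest integer with $8\gamma cs^2\log s\le1$. Then $\Delta^{cs^2\log s}\le\sqrt n\le S$ and $1/s=O(\sqrt{\gamma\log(1/\gamma)})$. ∎

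### 3.1 Folding an Inner Product

Suppose some data is stored at a place $a$ and other data at a place $b$. Winograd's identity reads

$$f_1(a)g_1(b)+f_2(b)g_2(a)=\big(f_1(a)+f_2(b)\big)\big(g_1(b)+g_2(a)\big)-f_1(a)g_2(a)-f_2(b)g_1(b).$$

It replaces two products by one, plus corrections that each involve a single place.

In an inner product $\sum_kf_k(a)g_k(b)$, however, all products have the same orientation, so the identity does not apply. We create different orientations by decoding different products along different lines. Decoding is valid only modulo a small prime $q$, so we also keep track of its error. The error is a multiple of $q$, and we fold it in turn.

Fix an odd prime $q$ and an integer $r\ge1$. Call a function $f:\mathbb F_q^I\to\mathbb Z$ *smooth* if it is an integer combination of products $\prod_{l\in I}\varphi_l(z_l)$, where each $\varphi_l:\mathbb F_q\to\mathbb Z$ agrees modulo $q$ with a polynomial of degree at most $r$. Fixing some coordinates of a smooth function leaves a smooth function. We write $\mathbf 0$ and $\mathbf 1$ for the all-zero and all-one vectors.

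**Lemma 3.5 (Folding).** *Let $D=\lceil6\log q\rceil$ and suppose $2Dr\le q-2$. Let $j,t,K,R$ be positive integers with $K\le q^t$ and $R\ge11(t+j)$, and put $L=DR$. There are integer linear forms $\lambda_1,\mu_1,\dots,\lambda_T,\mu_T$ and integer bilinear forms $\beta_{J,\tau}$ such that, for all tuples $f=(f_1,\dots,f_K)$ and $g=(g_1,\dots,g_K)$ of smooth functions on $\mathbb F_q^L$,*

$$\sum_{k=1}^Kf_k(\mathbf 0)\,g_k(\mathbf 1)\equiv\sum_{i=1}^T\lambda_i(f)\,\mu_i(g)+\sum_{\substack{J\subseteq[L]\\|J|=j}}\ \sum_{\tau\in\mathbb F_q^J}\beta_{J,\tau}(f,g)\pmod{q^t}.\tag{1}$$

*The form $\beta_{J,\tau}$ reads $f$ and $g$ only at points $z$ with $z_J=\tau$, and*

$$T\le R\,t^2\,q^{D+j}\sum_{i\le j}\binom Li .$$

*Proof.* We process the coordinates in $R$ stages, $D$ at a time.

**Terms.** At any moment, write a point as $(x,y)$, where $x$ holds the processed coordinates and $y$ the others. A *term* is a pair of expressions

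$$F(y)=\sum_{k,x}c_{k,x}f_k(x,y),\qquad G(y)=\sum_{k,x}c'_{k,x}g_k(x,y),$$

whose integer coefficients do not depend on $f$ or $g$. Its *value* is $\langle F,G\rangle=F(\mathbf 0)G(\mathbf 1)$, which is bilinear in $F$ and $G$. Each term has a *label* $(\nu,\nu',J,\tau)$ with two properties.

- For all smooth inputs, $F$ is $q^\nu$ times a smooth function and $G$ is $q^{\nu'}$ times a smooth function.
- $J$ is a set of processed coordinates, and $c_{k,x}=c'_{k,x}=0$ unless $x_J=\tau$.

We start with the $K$ *active* terms $(f_k,g_k)$, with $\nu=\nu'=0$ and $J=\emptyset$. Each stage replaces groups of active terms by new terms of the same total value. A new term with $\nu+\nu'=t$ is discarded, since its value is $0$ modulo $q^t$. A new term with $|J|=j$ is removed, and its value is added to $\beta_{J,\tau}$. All other new terms are active.

**One stage.** Choose a set $\mathcal D$ containing one nonzero vector from each line through the origin of $\mathbb F_q^D$. Its size is $\kappa=(q^D-1)/(q-1)$. Split the active terms of each label into groups of $\kappa$. Fewer than $\kappa$ terms of each label are left over. We remove these, and the value of each becomes one of the products $\lambda_i(f)\mu_i(g)$.

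Index the terms of a group as $(F_d,G_d)$ for $d\in\mathcal D$. For $z\in\mathbb F_q^D$, let $F_d[z]$ and $G_d[z]$ be obtained by fixing the $D$ coordinates of this stage to $z$. The total value of the group is $\sum_d\langle F_d[\mathbf 0],G_d[\mathbf 1]\rangle$. We rewrite it in two steps.

*Step 1: decode along lines.* For $d\in\mathcal D$ and $0\le i<q$, define

$$F_{d,i}=\sum_{a=0}^{i}(-1)^{i-a}\binom iaF_d[ad],\qquad G_{d,i}=\sum_{a=0}^{q-1}\binom aiG_d[\mathbf 1-ad].$$

Newton's interpolation formula gives $F_d[ad]=\sum_i\binom aiF_{d,i}$ for $0\le a<q$. Hence, over the integers,

$$\sum_{a=0}^{q-1}\big\langle F_d[ad],\,G_d[\mathbf 1-ad]\big\rangle=\sum_{i=0}^{q-1}\langle F_{d,i},G_{d,i}\rangle.\tag{2}$$

We claim that every term on the right gains a factor of $q$. A smooth function is an integer combination of functions $\pi(z)\psi(y')$, where $y'$ holds the later coordinates, $\psi$ is smooth, and $\pi$ agrees modulo $q$ with a polynomial of total degree at most $Dr$. On an affine line with parameter $a$, the function $\pi$ is therefore, modulo $q$, a polynomial in $a$ of degree at most $Dr$.

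- If $i>Dr$, the $i$-th finite difference of this polynomial vanishes modulo $q$. So $F_{d,i}$ is $q^{\nu+1}$ times a smooth function.
- If $i\le Dr$, then $\binom ai\pi(\mathbf 1-ad)$ is, modulo $q$, a polynomial in $a$ of degree at most $2Dr\le q-2$. Such a polynomial sums to zero over $\mathbb F_q$. So $G_{d,i}$ is $q^{\nu'+1}$ times a smooth function.

We call $(F_{d,i},G_{d,i})$ a *carry term*, and increase its $\nu$ or $\nu'$ accordingly.

Each nonzero $z\in\mathbb F_q^D$ equals $ad$ for exactly one $d\in\mathcal D$ and one $a\ne0$. Put $F^z=F_d[z]$ and $G^z=G_d[\mathbf 1-z]$ for this $d$. Summing (2) over $d$ and isolating $a=0$ gives

$$\sum_d\langle F_d[\mathbf 0],G_d[\mathbf 1]\rangle=\sum_{d,i}\langle F_{d,i},G_{d,i}\rangle-\sum_{z\ne\mathbf 0}\langle F^z,G^z\rangle.\tag{3}$$

*Step 2: merge products.* Put two nonzero points $z,z'$ in the same *cell* if $z'_l\in\{z_l,1-z_l\}$ for every $l$. The map $a\mapsto1-a$ has $(q+1)/2$ orbits on $\mathbb F_q$, so there are at most $((q+1)/2)^D$ cells. For each cell $C$,

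$$-\sum_{z\in C}\langle F^z,G^z\rangle=\Big\langle-\sum_{z\in C}F^z,\ \sum_{z\in C}G^z\Big\rangle+\sum_{\substack{z,z'\in C\\z\ne z'}}\langle F^z,G^{z'}\rangle.\tag{4}$$

The first term on the right is the *folded term* of $C$. It keeps the label of the group.

The others are *cross terms*. For a cross term, choose a coordinate $l$ with $z_l\ne z'_l$. Then $1-z'_l=z_l$, so $F^z$ and $G^{z'}$ both read their inputs only where coordinate $l$ equals $z_l$. We add $l$ to its set $J$ and put $\tau_l=z_l$.

By (3) and (4), the carry, folded and cross terms together have the same value as the group.

**Termination.** Give a term the weight $q^{-10(\nu+\nu'+|J|)}$. We have $q^D\le q\kappa$, $(3/2)^D\ge q^3$ and $2^D\le2q^6$. So the number of folded terms produced by one group is at most

$$\Big(\frac{q+1}2\Big)^D\le\Big(\frac23\Big)^Dq^D\le\frac{\kappa}{q^2}.$$

The number of carry and cross terms is at most $q\kappa+q\kappa2^D\le3q^7\kappa$, and each is lighter by a factor $q^{10}$. The weight of the group is thus multiplied by at most $q^{-2}+3q^{-3}\le1/q$.

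After $R$ stages, the active terms have total weight at most $Kq^{-R}\le q^{-10(t+j)}$. A single active term weighs more than this, because it has $\nu+\nu'<t$ and $|J|<j$. So no active term remains, which proves (1).

Finally, active terms have at most $t^2q^j\sum_{i\le j}\binom Li$ possible labels. Each label leaves fewer than $\kappa\le q^D$ terms over in each stage. This gives the bound on $T$. ∎

### 3.2 Intersections over a Small Universe

We now store the data so that each linear and bilinear form in (1) can be evaluated from a single table. In this subsection the $A_u$ may be multisets. The answer to a query $(u,v)$ is the number of pairs of equal elements, one from $A_u$ and one from $A_v$.

**Lemma 3.6.** *There is an absolute constant $c_0$ such that the following holds for all $c_0$-admissible $(N,S,\Delta,s)$. An $(N,\Delta)$-batch of multisets over the universe $[2\Delta^2]$ can be answered deterministically in $O(1)$ rounds, $O(S)$ space per machine and $O(N\Delta^{c_0/s})$ total space.*

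*Proof.* The hidden constants below do not depend on $c_0$, which we take sufficiently large. In particular $s$ is large.

**Parameters.** Choose a prime $q\in[s^{4s},2s^{4s}]$, and let $j$ be the least integer with $q^{(s-1)j}\ge\Delta^2$. Put

$$D=\lceil6\log q\rceil,\qquad h=\Big\lfloor\frac q{2Ds^2}\Big\rfloor,\qquad r=s^2(h-1),\qquad B=h^s,\qquad P=q^j,$$

$$t=sj,\qquad K=P^s=q^t,\qquad R=12sj,\qquad L=DR,\qquad W=B^L.$$

These satisfy the hypotheses of Lemma 3.5. Since $D=O(s\log s)$, we have $q/h\le s^4$, and so $B\ge q^{s-1}$. It follows that

$$B^j\ge\Delta^2,\qquad \frac{q^{sj}}{B^j}\le P,\qquad K\ge2\Delta^2,\qquad\sum_{i\le j}\binom Li\le(36sD)^j\le P.\tag{5}$$

The assumption $\log\Delta\ge s^3\log^2s$ gives $q^D=2^{O(s^2\log^2s)}\le\Delta^{O(1/s)}$. Using also $12s^3\le q$ and $j^3\le P$, we get

$$P\le q\Delta^{2/(s-1)}\le\Delta^{O(1/s)},\qquad T\le12s^3j^3q^DP^2\le\Delta^{O(1/s)},\qquad W\le P^{12s^2D}\le\Delta^{O(s^2\log s)}.\tag{6}$$

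By admissibility, $2sP\le\Delta$ and $sP^3W\Delta\le S$. Also $q^t=P^s\le\Delta^{O(1)}$, so a residue modulo $q^t$ takes $O(1)$ words.

**Blocks.** Discard the empty multisets, whose queries have answer zero. Sort the others by decreasing size and cut the list into *blocks* of $W$, padding the last block with empty multisets. Let $w_U$ be the largest size in block $U$. For every block but the first, $Ww_U$ is at most the total size of the preceding block. Therefore

$$\sum_UWw_U\le W\Delta+N\le2N.\tag{7}$$

Let $\Sigma=\{0,\dots,h-1\}^s\subseteq\mathbb F_q^s$, so that $|\Sigma|=B$. Index the positions within a block by $\Sigma^L$.

**Multiplicities as low-degree polynomials.** By (5) we may regard the universe as a subset of $[P]^s$, so that each element has $s$ digits. Represent the multiset at position $a$ of block $U$ by a vector $x_{U,a}\in\{0,1\}^{[w_U]\times[s]\times[P]}$. Its entry $(i,d,p)$ is 1 exactly when the multiset has an $i$-th element and digit $d$ of that element is $p$. For $k\in[P]^s$, define

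$$\Phi_k(x)=\sum_i\prod_{d=1}^sx(i,d,k_d).$$

Then $\Phi_k(x_{U,a})$ is the multiplicity of $k$. We encode the short vectors $x_{U,a}$, and machines apply $\Phi_k$ locally. The $K$ multiplicities are never communicated.

**Encoding.** For $a\in\Sigma$, take the polynomial over $\mathbb F_q$, of degree less than $h$ in each of $s$ variables, that is 1 at $a$ and 0 on the rest of $\Sigma$. Let $\chi_a:\mathbb F_q^s\to\{0,\dots,q-1\}$ give its values, regarded as integers. For $\xi\in(\mathbb F_q^s)^L$, define the integer vector

$$X_U(\xi)=\sum_{a\in\Sigma^L}\Big(\prod_{l=1}^L\chi_{a_l}(\xi_l)\Big)x_{U,a}.$$

Then $X_U(a)=x_{U,a}$ for all $a\in\Sigma^L$.

**Tables.** Each block is a table, of size $O(W\Delta)\le O(S)$.

In addition, there is a table for each $j$-element set $J\subseteq[L]$ and each $\sigma\in(\mathbb F_q^s)^J$, called the *slice* $(J,\sigma)$. It contains the vectors $X_U(\sigma,a')\bmod q^t$ for *every* block $U$ and every $a'\in\Sigma^{[L]\setminus J}$. The definition of $X_U$ gives

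$$X_U(\sigma,\xi')=\sum_{a'}\Big(\prod_{l\notin J}\chi_{a'_l}(\xi'_l)\Big)X_U(\sigma,a').$$

So the slice determines $X_U(\xi)\bmod q^t$ for every block $U$ and every $\xi$ with $\xi_J=\sigma$.

By (5) and (7), the number of entries in one slice is

$$\sum_U\frac W{B^j}\,w_U\,sP\ \le\ \frac{2NsP}{B^j}\ \le\ \frac{2NsP}{\Delta^2}\ \le\ \frac N\Delta\ \le\ S.$$

There are at most $Pq^{sj}$ slices, so by (5) they have at most $2sP^3N$ entries in total. Block $U$ contributes at most $sP^3Ww_U\le S$ of these entries. We pack the blocks onto machines according to this quantity, compute their contributions locally, and assemble the slices by sorting.

**Answering a query.** Suppose $A_u$ is at position $a$ of block $U$, and $A_v$ is at position $b$ of block $V$. For $z\in\mathbb F_q^L$ and $k\in[P]^s$, define

$$\xi(z)=\big(a_l+z_l(b_l-a_l)\big)_{l\in[L]},\qquad f_k(z)=\Phi_k\big(X_U(\xi(z))\big),\qquad g_k(z)=\Phi_k\big(X_V(\xi(z))\big).$$

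Since $\xi(\mathbf 0)=a$ and $\xi(\mathbf 1)=b$, the answer is $\sum_kf_k(\mathbf 0)g_k(\mathbf 1)$. It lies between $0$ and $\Delta^2<q^t$, so its residue modulo $q^t$ determines it.

The functions $f_k$ and $g_k$ are smooth. Indeed, expanding $\Phi_k$ writes each of them as an integer combination of products $\prod_l\varphi_l(z_l)$. Here each $\varphi_l$ is a product of $s$ functions of the form $z_l\mapsto\chi_{a''}(a_l+z_l(b_l-a_l))$ with $a''\in\Sigma$. Modulo $q$, each of these has degree at most $s(h-1)$, so $\varphi_l$ has degree at most $r$.

Thus (1) applies, and each form on its right side can be evaluated modulo $q^t$ from one table:

- $\lambda_i(f)$ from block $U$;
- $\mu_i(g)$ from block $V$;
- $\beta_{J,\tau}(f,g)$ from the slice $(J,\sigma)$ with $\sigma_l=a_l+\tau_l(b_l-a_l)$ for $l\in J$.

A request consists of $U,a,V,b$ and the index of a form, which takes $O(1)$ words. Each query makes at most $2T+\binom Ljq^j\le2T+P^2$ requests. One call to Lookup answers them all. We then sort the answers by query and evaluate (1).

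**Cost.** We have called a constant number of primitives. By (6), the total space is $O(N(sP^3+T))\le N\Delta^{O(1/s)}$.

The local work also fits in memory. The construction in Lemma 3.5 is the same for every query. It creates $O(K(4q^7)^R)\le\Delta^{O(1)}$ terms, each with at most $2Kq^L\le\Delta^{O(s\log s)}$ coefficients, which can be stored modulo $q^t$. So every machine can construct and evaluate the forms in $O(S)$ space and polynomial time. ∎

### 3.3 Reducing the Universe

*Proof of Theorem 3.2(1).* Take $c\ge4c_0+2$. We hash and take minima, as in the Count-Min sketch [CM05]. Map $[N]$ to $[2\Delta^2]$ with a universal hash function, and apply Lemma 3.6 to the resulting multisets.

The value returned for $(u,v)$ is $|A_u\cap A_v|$ plus the number of colliding pairs $x\ne y$ with $x\in A_u$ and $y\in A_v$. The expected number of such pairs is at most $\Delta^2/(2\Delta^2)=1/2$. So the value is never too small, and it is exact with probability at least $1/2$.

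Run $O(\log N)$ independent copies in parallel and take the minimum for each query. A union bound over the queries finishes the proof. ∎

The deterministic version is proved in Appendix A.

### 3.4 Lower Bound for Algorithms That Gather Triangles

Say that an algorithm *gathers triangles* if, for every triangle, some machine holds its three edges in some round, where each edge held occupies at least one word. HyperCube is such an algorithm. The next lemma shows that no algorithm of this kind achieves Corollary 3.4(a). It is a version of the triangle join lower bound of Hu and Yi [HY19], and we include a proof for our parameters.

**Lemma 3.7.** *For large $n$ and $\log n\le d\le n/2$, there is a graph with $\Theta(n)$ vertices, $m=\Theta(nd)$ edges and arboricity $\alpha=\Theta(d)$ with the following property. Every $O(1)$-round algorithm with $S=\Theta(n)$ that gathers its triangles uses $\Omega(m\sqrt\alpha)$ total space.*

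*Proof.* Let $F$ be a random graph on $n$ vertices with edge probability $d/n$, and put $\phi(k)=3dk^2/n+k\log(48n/k)$. A fixed set of $k$ vertices spans at most $\phi(k)/6$ edges in expectation. By the Chernoff bound, it spans more than $\phi(k)$ edges with probability at most $2^{-\phi(k)}$.

Since $\binom nk2^{-\phi(k)}\le16^{-k}$, we can fix an $F$ with $\Theta(nd)$ edges in which every set of $k$ vertices spans at most $\phi(k)$ edges, for all $k$. As $\phi(k)=O(dk)$, the arboricity of $F$ is $O(d)$. Add $d$ *hubs*, each adjacent to all vertices of $F$. The resulting graph has the stated parameters, and it has $\Omega(nd^2)$ triangles that contain a hub.

Consider the $O(n)$ edges held by one machine in one round. Let $U_i$ be the set of vertices of $F$ for which it holds at least $i$ hub edges, so that $|U_i|=O(n/i)$. An edge $uv$ of $F$ that lies in $i$ hub triangles on this machine has both endpoints in each of $U_1,\dots,U_i$. The number of hub triangles on the machine is therefore at most

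$$\sum_{i=1}^d\min\{O(n),\phi(|U_i|)\}\le O(n\sqrt d)+\sum_{\sqrt d<i\le d}O\Big(\frac{nd}{i^2}+\frac{n\log i}i\Big)=O(n\sqrt d).$$

With $O(1)$ rounds, $\Omega(d^{3/2})$ machines are needed. The total space is then $\Omega(nd^{3/2})=\Omega(m\sqrt\alpha)$. ∎

## 4 Open Questions

The question of [LS24] remains open for general graphs. Our method needs a block of $\Delta^{O(s^2\log s)}$ adjacency lists to fit on one machine, and it needs the number of machines holding the input to be $O(\Delta)$. Together these restrict both the arboricity and the memory.

Is total space $m^{1+\varepsilon}$ possible in $O(1)$ rounds with $S=n$ and $\alpha=\sqrt n$? Does the bound $\tilde O(m\alpha^\varepsilon)$ hold for small arboricity with $S=n^\delta$, for every $\delta>0$? It would also be interesting to know the largest arboricity for which $\tilde O(m)$ total space suffices.

## Appendix A: Proof of Theorem 3.2(2)

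We build a coloring of $[N]$ greedily and use it in place of the random hash function. A *false pair* of a query $(u,v)$ is a pair $x\in A_u$, $y\in A_v$ of distinct elements with the same color.

We apply Lemma 3.6 with $\Delta^4$ in place of $\Delta$, which is admissible because $c\ge4c_0$. For any coloring with at most $2\Delta^8$ colors, the lemma returns, for each query, $|A_u\cap A_v|$ plus the number of its false pairs.

**Choosing the coloring.** Write each element $x$ with $b\le2\log N\le\Delta^{1/s}$ bits $x_0,\dots,x_{b-1}$. Choose a prime $p\in[\Delta^{2/s},2\Delta^{2/s}]$. For $\theta\in\mathbb F_p$, let $h_\theta(x)=\sum_ix_i\theta^i\bmod p$. Two distinct elements collide for fewer than $b$ values of $\theta$, which is at most a $\Delta^{-1/s}$ fraction of all values.

Start with a single color. There are then at most $N\Delta^2$ false pairs over all queries. In each of $3s$ phases, try all $\theta$ in parallel: append $h_\theta(x)$ to the color of $x$, apply Lemma 3.6, and sum the answers. Keep the $\theta$ with the smallest sum.

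The true intersections contribute equally for every $\theta$. By averaging, each phase therefore divides the number of false pairs by at least $\Delta^{1/s}$. At the end, at most $N/\Delta$ false pairs remain. The number of colors is at most $p^{3s}\le8^s\Delta^6\le\Delta^7$.

**Correcting the remaining queries.** For each $i<b$, in parallel, append the bit $x_i$ to the final color and apply Lemma 3.6 again. Distinct elements differ in some bit. So a query has a false pair if and only if one of these $b$ runs lowers its answer.

Queries without a false pair are already answered exactly. At most $N/\Delta$ queries remain. For each of them we copy both sets to one machine and intersect them there, using $O(N)$ total space.

There are $O(s)$ phases, each of $O(1)$ rounds, and each runs $O(\Delta^{2/s})$ copies of Lemma 3.6. The total space is $O(N\Delta^{(4c_0+2)/s})\le O(N\Delta^{c/s})$. ∎
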